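\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Hi}{\mathcal H}
\newcommand{\di}{\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ai}{Ai}

\title{On the eigenvectors of the $\alpha$-ensembles and an application to the Toda lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the law of the eigenvectors of the Gaussian, Laguerre and Jacobi
$\alpha$-ensembles on $\Z$, for every $\alpha>0$ and weight exponents larger than $-1$.
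The mean width of an eigenvector is exactly the inverse Lyapunov exponent, and the mean
distance of a quantum particle from its starting point tends to exactly $2\alpha$.
The mean inverse participation ratio, and the mean return probability at all times, have
closed expressions in terms of the associated Hermite, Laguerre and Jacobi weights.
In the Gaussian case we compute the mean participation moments of every real order $q>1$
and show that they are the limits of those of the finite matrices.
As an application, the effective velocity of the Toda lattice is monotone in every
shift-ergodic invariant state whose Lax entries have an exponential moment.
\end{abstract}

\section{Introduction}

We study the eigenvectors of the three $\alpha$-ensembles of Mazzuca \cite{Maz}. Seen from
a row far from both ends, these tridiagonal matrices converge to random operators on
$\ell^2(\Z)$,
\[
(L\psi)_n=b_{n-1}\psi_{n-1}+a_n\psi_n+b_n\psi_{n+1},\qquad b_n>0,
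\]
whose entries are listed in Table~\ref{tab}. The Gaussian, Gamma and Beta variables in the
table are independent, and the Gamma variables have unit scale. Throughout,
\[
\alpha>0,\qquad \kappa,\kappa'>-1,\qquad S:=2\alpha+\kappa+\kappa'+2 .
\]

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
 & entries & $I$ & $e^{-V(x)}$ & $\sigma(x)$\\ \hline
Gaussian & $a_n\sim\mathcal N(0,1)$, \ $b_n^2\sim\mathrm{Gamma}(\alpha)$
 & $\R$ & $e^{-x^2/2}$ & $1$\\ \hline
Laguerre & $a_n=u_{2n-2}+u_{2n-1}$, \ $b_n^2=u_{2n-1}u_{2n}$,
 & $(0,\infty)$ & $x^\kappa e^{-x}$ & $x$\\
 & $u_{2n-1}\sim\mathrm{Gamma}(\alpha+\kappa+1)$, &&&\\
 & $u_{2n}\sim\mathrm{Gamma}(\alpha)$ &&&\\ \hline
Jacobi & $a_n,b_n$ as above, $u_j=p_j(1-p_{j-1})$,
 & $(0,1)$ & $x^\kappa(1-x)^{\kappa'}$ & $x(1-x)/S$\\
 & $p_{2n-1}\sim\mathrm{Beta}(\alpha+\kappa+1,\alpha+\kappa'+1)$, &&&\\
 & $p_{2n}\sim\mathrm{Beta}(\alpha,S-\alpha)$ &&&\\ \hline
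\end{tabular}
\caption{The two-sided $\alpha$-ensembles, with their interval $I$, weight $e^{-V}$ and
polynomial $\sigma$.}
\label{tab}
\end{table}

Some notation is needed before the statement. The half-line operator $L_+$ acts on the
sites $n\ge1$ and is obtained by setting $b_0$, $u_0$ or $p_0$, respectively, equal to zero.
Its $N\times N$ corner $T_N$ is the matrix of \cite{Maz}. Since $\sum 1/b_n$ diverges at
both ends, $L$ and $L_+$ are almost surely essentially self-adjoint on finitely supported
vectors, and their eigenvalues are simple.

Let $\varrho$ be the spectral measure of $L$ at $e_0$, and $\varrho_+$ that of $L_+$ at
$e_1$. The mean of $\varrho_+$ has a density $\mu=\mu_\alpha$ on $I$, which is the explicit
weight of the associated Hermite, Laguerre or Jacobi polynomials \cite{DS,TT1,TT2}. In the
Gaussian case
\begin{equation}\label{eq:mu}
\mu(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}\,|\hat f_\alpha(x)|^{2}},\qquad
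\hat f_\alpha(z)=\sqrt{\frac{\alpha}{\Gamma(\alpha)}}\int_0^\infty t^{\alpha-1}e^{-t^2/2+izt}\,\di t .
\end{equation}
The mean of $\varrho$ is the density of states $\nu=\partial_\alpha(\alpha\mu)$
\cite{Maz,Spo1}, the derivative being taken at fixed $\kappa,\kappa'$. With a prime for
$\partial_x$, we set
\begin{equation}\label{eq:gv}
\gamma:=\frac{\nu}{2\alpha\mu},\qquad v:=-\frac{2\alpha(\sigma\mu)'}{\nu}.
\end{equation}
We will see that $\gamma(x)$ is the Lyapunov exponent for almost every $x\in I$.

A sum $\sum_{(\lambda,\psi)}$ runs over the eigenvalues $\lambda$ of $L$, and $\psi$ is the
real normalized eigenvector, defined up to sign. The \emph{participation moments} $P_q$ and
the \emph{width} $W$ are defined, for almost every $x\in I$, by
\[
\E\sum_{(\lambda,\psi)}f(\lambda)|\psi_0|^{2q}=\int fP_q\,\nu\,\di x,\qquad
\E\sum_{(\lambda,\psi)}f(\lambda)\sum_n|n|\,\psi_0^2\psi_n^2=\int fW\nu\,\di x
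\]
for all $f\ge0$. Choose an eigenvector with probability $\psi_0^2$ and condition on
$\lambda=x$. By stationarity, $P_q(x)$ is then the mean of $\sum_n|\psi_n|^{2q}$, and $W(x)$
is the mean of $\sum_{m,n}|m-n|\psi_m^2\psi_n^2$. In particular $P_2$ is the mean inverse
participation ratio.

\begin{theorem}\label{thm:main}
Let $L$ be one of the operators in Table~\ref{tab}.
\begin{enumerate}
\item[(i)] Almost surely $L$ has pure point spectrum. For each $x\in I$, almost surely, the
equation $L\phi=x\phi$ has a real solution, unique up to sign, for which
$K_n:=\sum_{k\le n}\phi_k^2$ is finite and $K_0=1$. Put
\begin{equation}\label{eq:psi}
\psi^{x,w}_n:=\frac{\sqrt w\,\phi_n}{\sqrt{(1+wK_{n-1})(1+wK_n)}},\qquad w>0 .
\end{equation}
Then, for every measurable $F\ge0$ with $F(x,-\psi)=F(x,\psi)$,
\begin{equation}\label{eq:law}
\E\sum_{(\lambda,\psi)}F(\lambda,\psi)
=\alpha\int_I\mu(x)\,\di x\int_0^\infty\frac{\di w}{w}\;\E\,F(x,\psi^{x,w}).
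\end{equation}
\item[(ii)] $W=1/\gamma$ almost everywhere on $I$, and
\begin{equation}\label{eq:disp}
\lim_{t\to\infty}\E\sum_{n\in\Z}|n|\,\big|\langle e_n,e^{-itL}e_0\rangle\big|^2=2\alpha .
\end{equation}
\item[(iii)] Almost everywhere on $I$,
\begin{equation}\label{eq:ipr}
P_2=\gamma\,v'=-\frac{\partial_\alpha(\alpha\mu)}{\mu}\;
\partial_x\!\left(\frac{\partial_x(\sigma\mu)}{\partial_\alpha(\alpha\mu)}\right).
\end{equation}
Off the diagonal, $\E[\varrho\otimes\varrho]$ has density
$\frac{v(x)-v(y)}{x-y}\nu(x)\nu(y)$. Hence, for all $t\in\R$,
\[
\E\big|\langle e_0,e^{-itL}e_0\rangle\big|^2=\int P_2\,\nu\,\di x
+\iint\cos\big(t(x-y)\big)\frac{v(x)-v(y)}{x-y}\,\nu(x)\nu(y)\,\di x\,\di y .
\]
\end{enumerate}
\end{theorem}

For example, at the centre of the Gaussian spectrum, \eqref{eq:mu} and \eqref{eq:ipr} give
\[
P_2(0)=1-2\alpha+\frac{4\,\Gamma(\frac{\alpha+1}2)^2}{\Gamma(\frac\alpha2)^2},
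\]
which equals $4/\pi-1$ for $\alpha=1$. In this ensemble all higher moments are explicit too.

\begin{theorem}\label{thm:gauss}
In the Gaussian $\alpha$-ensemble let
\[
M_x(q):=\int_0^\infty r^{q-1}F_x(r)\,\di r,\qquad
F_x(r):=e^{ixr-r^2/2}\,\frac{\hat f_\alpha(x+ir)^2}{\hat f_\alpha(x)^2}.
\]
Then for every real $q>1$ and almost every $x$,
\begin{equation}\label{eq:Pq}
\nu(x)P_q(x)=\frac{\re\big[M_x(q)\overline{M_x(q-1)}\big]}{\pi\,\Gamma(q-1)},\qquad
\nu(x)=\frac{\re M_x(1)}{\pi}.
\end{equation}
If $(\lambda_k,\psi^{k})$ are the normalized eigenpairs of $T_N$ and $f$ is bounded and
continuous, then
\begin{equation}\label{eq:finite}
\lim_{N\to\infty}\frac1N\,\E\sum_{k=1}^Nf(\lambda_k)\sum_{j=1}^N|\psi^k_j|^{2q}
=\int fP_q\,\nu\,\di x .
\end{equation}
\end{theorem}

Exact solutions of disordered chains, from Dyson's \cite{Dys,FM} to the recent multichannel
ones \cite{FL,Gra}, mostly concern the density of states and the Lyapunov exponents. For
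eigenvectors, the classical closed formulas of the physics literature hold in the limit of
weak disorder \cite{Gog,AP,Mir}, and \cite{RV} describes their shape rigorously in a weak
disorder scaling. At fixed disorder, localization is classical \cite{KS}, and an eigenvector
can be described by gluing a forward and a backward process under a matching condition
\cite{Duc,DL}. No conditioning appears in \eqref{eq:law}, which is why it can be integrated.
To our knowledge, formulas like \eqref{eq:disp}--\eqref{eq:Pq}, valid at every disorder
strength, were not known for any lattice model with independent disorder.

The proof has three ingredients. The first is the theorem of Nakano, Trinh and Wang
\cite{NTW} that $\varrho_+$ is a Dirichlet process. It describes the first component of the
eigenvectors of $L_+$, and we carry it into the bulk by inserting an eigenvalue with the
double commutation method \cite{GT}. The map \eqref{eq:psi} is a discrete relative of a
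transformation of geometric Brownian motion studied in \cite{DMY}. The second ingredient is
the invariance of the ensembles under the Toda flow. We combine it with a factorization for
pairs of conservation laws, an idea known from Tartar's commutation relation \cite{Tar} and
Zamolodchikov's $T\bar T$ formula \cite{Zam}. The third is a change of variables that
separates the Fourier--Laplace transform of the self-energy and its derivative.

Finally we return to the Toda lattice, whose quasi-particles are located by the eigenvectors
of $L$ \cite{Agg}. Up to a constant factor, $v$ is their effective velocity \cite{Spo2}. We
show that it is monotone in a large class of invariant states (Corollary~\ref{cor:toda}).

\section{Preliminary results}

Here we collect the known facts used below. The \emph{gamma process} with intensity
$\theta\mu$ is the random measure $\eta=\sum_iw_i\delta_{\lambda_i}$, where
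$\{(\lambda_i,w_i)\}$ is a Poisson process with intensity
$\theta\mu(x)\di x\,e^{-w}\di w/w$. If $\re h\ge0$ and $\int\log(1+|h|)\mu\,\di x<\infty$,
then $\int|h|\di\eta<\infty$ almost surely and
\begin{equation}\label{eq:laplace}
\E\,e^{-\int h\,\di\eta}=\exp\Big(-\theta\int\log(1+h)\,\mu\,\di x\Big).
\end{equation}
For $G\ge0$, the Mecke formula \cite[Theorem 4.1]{LP} reads
\begin{equation}\label{eq:mecke}
\E\sum_iG(\eta,\lambda_i,w_i)
=\theta\int\mu(x)\di x\int_0^\infty e^{-w}\frac{\di w}{w}\,\E\,G(\eta+w\delta_x,x,w).
\end{equation}

\begin{theorem}[cf. \cite{NTW,Maz}]\label{thm:known}
If $Z\sim\mathrm{Gamma}(\alpha)$ is independent of $L_+$, then $Z\varrho_+$ is the gamma
process with intensity $\alpha\mu$. Moreover $\alpha\mu_\alpha=\int_0^\alpha\nu_s\,\di s$,
where $\nu_s$ is the density of states with parameters $s,\kappa,\kappa'$.
\end{theorem}

We recall where this comes from. In the tridiagonal $\beta$-ensemble with weight $e^{-V}$
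and $\beta N=2\alpha$, the spectral weights multiplied by $Z$ are i.i.d.\
$\mathrm{Gamma}(\alpha/N)$ and independent of the eigenvalues. The empirical distribution of
the eigenvalues tends to $\mu$ and the top corner of the matrix tends in law to $L_+$, which
gives \eqref{eq:laplace}. Near row $(1-s/\alpha)N$ the matrix tends to the two-sided
ensemble with parameter $s$, and averaging over rows gives the second statement.

Write $\Hi f(x)=\mathrm{p.v.}\int f(y)\di y/(x-y)$. The next lemma is a form of the
equilibrium equation at high temperature.

\begin{lemma}[cf. \cite{CR,FM,Spo1}]\label{lem:EL}
For $\im z>0$, and with $a_1$ the first entry of $L_+$,
\begin{equation}\label{eq:Phi}
\Phi(z):=\exp\Big(-\alpha\int\log(z-y)\mu(y)\di y\Big)=\E(z-a_1)^{-\alpha}.
\end{equation}
The Stieltjes transforms of $\mu$ and $\nu$ extend analytically across $I$. On $I$ we have
$\mu>0$ and
\begin{equation}\label{eq:EL}
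2\alpha\Hi\mu=\frac{\mu'}{\mu}+V',\qquad \Hi\nu=\gamma',\qquad
(\sigma V')'=1+(\alpha+1)\sigma''.
\end{equation}
\end{lemma}

\begin{proof}
Take $1+h(y)=-i(z-y)$ with $\im z\ge1$ in \eqref{eq:laplace} and average over $Z$. This
gives \eqref{eq:Phi}, which extends to $\im z>0$ by analyticity. The variable $a_1$ is
Gaussian, Gamma or Beta, and integration by parts gives
\begin{equation}\label{eq:stein}
\Cov(a_1,f(a_1))=\E[\sigma(a_1)f'(a_1)].
\end{equation}
From Table~\ref{tab}, $\sigma V'=(\alpha+1)\sigma'+x-\E a_1$, whence the last identity in
\eqref{eq:EL}. With $f(y)=(z-y)^{-\alpha-1}$, equation \eqref{eq:stein} becomes
\[
\sigma\Phi''+\sigma V'\Phi'+\alpha\big(1+\tfrac{\alpha+1}{2}\sigma''\big)\Phi=0 .
\]
So $\Phi$ extends across $I$, analytically in $(z,\alpha)$, and the Wronskian
$\im(\Phi'\overline\Phi)$ equals $c\,e^{-V}$ on $I$. The Stieltjes transform of $\mu$ is
$m=-\Phi'/(\alpha\Phi)$, so $\pi\alpha\mu=c\,e^{-V}|\Phi|^{-2}$ away from the zeros of
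$\Phi$. Thus $c>0$ and $\Phi$ has no zero on $I$. The logarithmic derivative of this formula
is the first identity in \eqref{eq:EL}. The Stieltjes transform of $\nu$ is
$\partial_\alpha(\alpha m)$. Differentiating the first identity in $\alpha$ therefore gives
$2\Hi\nu=(\partial_\alpha\log\mu)'=2\gamma'$.
\end{proof}

The effect of adding an atom to a measure is classical. A proof is recalled in
Appendix~\ref{app}.

\begin{lemma}[cf. \cite{Nev,GT}]\label{lem:atom}
Let $\eta$ be a finite measure with infinite support, all moments, and Jacobi coefficients
$(a_n,b_n)_{n\ge1}$. Let $\phi_n$ be the value at $x$ of its orthonormal polynomial of
degree $n-1$, let $\phi_0=0$, and put $c_n=1+w\sum_{k\le n}\phi_k^2$. The corresponding
quantities for $\eta+w\delta_x$ are
\begin{equation}\label{eq:tilde}
\tilde\phi_n=\frac{\phi_n}{\sqrt{c_{n-1}c_n}},\quad
\tilde b_n=b_n\frac{\sqrt{c_{n-1}c_{n+1}}}{c_n},\quad
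\tilde a_n=a_n+\frac{wb_n\phi_n\phi_{n+1}}{c_n}-\frac{wb_{n-1}\phi_{n-1}\phi_n}{c_{n-1}}.
\end{equation}
\end{lemma}

For Theorem~\ref{thm:gauss} we also need spectral averaging.

\begin{lemma}[cf. \cite{SW}]\label{lem:SW}
Let $\eta$ be a finite measure, and put
\[
\Sigma(z)=\int\frac{\eta(\di y)}{z-y},\qquad D(x)=\int\frac{\eta(\di y)}{(x-y)^2}.
\]
Let $\varrho^a$ be the probability measure with Stieltjes transform $1/(z-a-\Sigma(z))$.
Then $\int_\R\varrho^a(\di x)\,\di a=\di x$. A point $x$ is an atom of $\varrho^a$ if and
only if $D(x)<\infty$ and $a=x-\Sigma(x)$, and its mass is then $1/(1+D(x))$.
\end{lemma}

\section{Proof of the main results}

\subsection{The law of the eigenvectors}

Let $L^{(m)}$ be the copy of $L_+$ on the sites $n\ge1-m$ built from the same variables as
$L$. Its entries $a_n,b_n$ are those of $L$ for $n\ge2-m$. Let $\phi^{(m)}$ be the formal
solution of $L^{(m)}\phi^{(m)}=x\phi^{(m)}$, extended by zero to the left and normalized by
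$\sum_{k\le0}(\phi^{(m)}_k)^2=1$.

\begin{lemma}\label{lem:sol}
Fix $x\in I$. The Lyapunov exponent $\gamma_*(x)$ is positive. Almost surely the solution
$\phi$ of Theorem~\ref{thm:main} exists, is unique up to sign, and satisfies
$n^{-1}\log K_n\to2\gamma_*(x)$ as $n\to+\infty$. With a suitable choice of signs,
$\phi^{(m)}\to\phi$ in probability in $\ell^2(-\infty,n]$, for every $n$.
\end{lemma}

\begin{proof}
Since $\mu$ is bounded near $x$, Theorem~\ref{thm:known} shows that
$\int(x-y)^{-2}\varrho_+(\di y)<\infty$ almost surely. So $x$ is not an eigenvalue of $L_+$,
and $(x-L_+)^{-1}e_1\in\ell^2$. For $n\ge2$ this vector agrees with a nonzero solution
$\chi$ of $L\chi=x\chi$. A solution that is square summable at a given end is unique up to a
factor, because the Wronskian is constant and $\sum1/b_n=\infty$.

Put $R_n=\sum_{k\ge n}\chi_k^2$. By uniqueness, $\log(R_n/R_{n+1})$ is a stationary ergodic
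sequence. It is nonnegative and not identically zero, so $\chi$ decays at least
exponentially. The transfer matrices acting on $(\chi_n,b_{n-1}\chi_{n-1})$ lie in
$SL_2(\R)$, and the logarithms of their norms are integrable. Hence $\gamma_*(x)>0$. The
two-sided Oseledets theorem now gives a solution $\phi$, linearly independent of $\chi$,
which decays at $-\infty$ and grows at $+\infty$ at rate $\gamma_*(x)$.

Let $\phi^+\neq0$ solve $L_+\phi^+=x\phi^+$, and extend it by zero. For $n\ge2$ we can write
$\phi^+=A\phi+B\chi$. Here $A\ne0$, since $x$ is not an eigenvalue of $L_+$. Therefore
$\Delta:=\|\phi^+/A-\phi\|_{\ell^2(\Z)}$ is finite. By stationarity, a multiple of
$\phi^{(m)}$ lies at $\ell^2(\Z)$-distance $\Delta_m\sqrt{K_{-m}}$ from $\phi$, where
$\Delta_m$ has the law of $\Delta$. As $K_{-m}\to0$, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
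Let $G(L,x)\ge0$ be a bounded continuous function of $x$ and of finitely many entries of
$L$. Let $\eta$ be $Z$ times the spectral measure of $L^{(m)}$ at its first site. The
spectral measure $\varrho^{(m)}$ of $L^{(m)}$ at $e_0$ is $\eta$ multiplied by the square of
its orthonormal polynomial of degree $m-1$.

Apply \eqref{eq:mecke} and Lemma~\ref{lem:atom}. The orthonormal polynomials of $\eta$,
evaluated at $x$, form the vector $\pm\phi^{(m)}/\sqrt{\delta_m}$, with
$\delta_m=Z(\phi^{(m)}_{1-m})^2$. After the substitution $w\mapsto\delta_mw$ we obtain
\begin{equation}\label{eq:prelimit}
\E\int G(L^{(m)},x)\varrho^{(m)}(\di x)
=\alpha\int\mu(x)\di x\int_0^\infty\frac{\di w}w\,
\E\Big[e^{-\delta_mw}\big(\psi^{(m)}_0\big)^2G(\tilde L^{(m)},x)\Big].
\end{equation}
Here $\psi^{(m)}$ and $\tilde L^{(m)}$ are given by \eqref{eq:psi} and \eqref{eq:tilde} with
$\phi^{(m)}$ in place of $\phi$. They satisfy $\tilde L^{(m)}\psi^{(m)}=x\psi^{(m)}$.

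Let $m\to\infty$. On the left, $\varrho^{(m)}\to\varrho$ weakly by strong resolvent
convergence. On the right, Lemma~\ref{lem:sol} shows that, in probability, $\delta_m\to0$
and the entries of $\psi^{(m)}$ and $\tilde L^{(m)}$ converge. Their limits are $\psi^{x,w}$
and the operator $\tilde L$ given by \eqref{eq:tilde} with $c_n=1+wK_n$.

To exchange limit and integral, note that
\begin{equation}\label{eq:telescope}
(\psi^{x,w}_n)^2=\frac1{1+wK_{n-1}}-\frac1{1+wK_n},
\end{equation}
and likewise for $\psi^{(m)}$. For $m\ge4$, the equation at site $-1$ and the
Cauchy--Schwarz inequality give
\[
\sum_{k\le-1}(\phi_k^{(m)})^2\ \ge\ \varepsilon:=
\Big(1+\frac{(x-a_{-1})^2+b_{-2}^2}{b_{-1}^2}\Big)^{-1}.
\]
So $(\psi_0^{(m)})^2\le(1+\varepsilon w)^{-1}-(1+w)^{-1}$. The integral of this bound
against $\di w/w$ is $\log(1/\varepsilon)$, which is integrable with respect to
$\mu\otimes\mathbb P$. Dominated convergence in \eqref{eq:prelimit} yields
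\begin{equation}\label{eq:palm}
\E\int G(L,x)\varrho(\di x)=\alpha\int\mu(x)\di x\int_0^\infty\frac{\di w}w\,
\E\big[(\psi^{x,w}_0)^2\,G(\tilde L,x)\big].
\end{equation}
This is an equality of probability measures, so it holds for all measurable $G\ge0$.

In the limit $\tilde L\psi^{x,w}=x\psi^{x,w}$. Also $\|\psi^{x,w}\|=1$ by
\eqref{eq:telescope}, since $K_n$ increases from $0$ to $\infty$. Thus \eqref{eq:palm} says
that, almost surely, $\varrho$ is carried by the eigenvalues of $L$. By stationarity the
same holds at every site, and the spectrum is pure point.

The eigenvector is a measurable function of the operator and the eigenvalue, up to sign.
Taking $G=F/\psi_0^2$ proves \eqref{eq:law} for $F$ supported on $\{\psi_0\ne0\}$. Both
sides of \eqref{eq:law} are invariant under shifts of $\psi$. On the right, this is because
a change in the normalization of $\phi$ only rescales $w$. So \eqref{eq:law} holds on every
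set $\{\psi_n\ne0\}$, and hence in general.
\end{proof}

\begin{corollary}\label{cor:width}
Let $X=\sum_{k\le0}\psi_k^2$ be the mass of $\psi$ on the left half-line. For $f,h\ge0$,
\begin{equation}\label{eq:logit}
\E\sum_{(\lambda,\psi)}f(\lambda)h(X)=\alpha\int f\mu\,\di x\int_0^1\frac{h(s)\,\di s}{s(1-s)}.
\end{equation}
Moreover $\gamma_*=\gamma$ and $W=1/\gamma$ almost everywhere on $I$.
\end{corollary}

\begin{proof}
By \eqref{eq:telescope}, the vector $\psi^{x,w}$ has $X=w/(1+w)$, which gives
\eqref{eq:logit}. Taking $F=f(x)\psi_0^2$ in \eqref{eq:law} gives
$\nu=\alpha\mu\,\E\log(K_0/K_{-1})$, and the expectation equals $2\gamma_*$ by the ergodic
theorem. Finally $X(1-X)=\sum_{k\le0<l}\psi_k^2\psi_l^2$, and exactly $n$ of these pairs
have $l-k=n$. By stationarity,
\[
\int fW\nu\,\di x=2\,\E\sum_{(\lambda,\psi)}f(\lambda)X(1-X)=2\alpha\int f\mu\,\di x .
\qedhere
\]
\end{proof}

\subsection{Correlations of the spectral measure}

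Let $\X$ be the Toda vector field, that is, the derivation defined by
\begin{equation}\label{eq:X}
\X a_n=b_n^2-b_{n-1}^2,\qquad \X b_n^2=b_n^2(a_{n+1}-a_n).
\end{equation}
It has the Lax form $\X L=[B,L]$ with $B_{n,n+1}=-B_{n+1,n}=b_n/2$. So for a polynomial $f$,
\begin{equation}\label{eq:cons}
\X Q_n=J_n-J_{n-1},\qquad Q_n:=f(L)_{nn},\quad J_n:=b_nf(L)_{n,n+1}.
\end{equation}
The same holds for $L_+$, with $b_0=0$. Expanding $(Lf(L))_{00}$ gives
\begin{equation}\label{eq:JJ}
J_0+J_{-1}=\int(x-a_0)f(x)\varrho(\di x).
\end{equation}

We call \emph{invariant state} a stationary ergodic law of $(a_n,b_n)_{n\in\Z}$, with
$b_n>0$, such that
\begin{itemize}
\item $\E e^{c(|a_0|+b_0)}<\infty$ for some $c>0$;
\item $\E[\X F]=0$ for every polynomial $F$ in the $a_n$ and $b_n^2$.
\end{itemize}
For such a state we define the measure $\nu=\E\varrho$, and a function $v\in L^1(\nu)$ by
\begin{equation}\label{eq:vdef}
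v(x)\,\nu(\di x)=\E\big[(x-a_0)\varrho(\di x)\big].
\end{equation}
By \eqref{eq:JJ}, $\int fv\,\di\nu=2\E J_0$. The path expansion and H\"older's inequality
give $\int x^{2k}\di\nu\le 3^{2k}\,\E(|a_0|+b_0)^{2k}$. So $\nu$ has an exponential moment,
and by the Cauchy--Schwarz inequality so does $|v|\nu$.

\begin{lemma}\label{lem:TT}
In every invariant state,
\begin{equation}\label{eq:TT}
(x-y)\,\E\big[\varrho(\di x)\varrho(\di y)\big]=\big(v(x)-v(y)\big)\,\nu(\di x)\nu(\di y).
\end{equation}
Consequently, for $\nu$-almost every $x$,
\begin{equation}\label{eq:P2gen}
P_2(x)=1-\int_{y\ne x}\frac{v(x)-v(y)}{x-y}\,\nu(\di y).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q,J$ correspond to a polynomial $f$, and $\hat Q,\hat J$ to a polynomial $g$. Put
$C_n=\E[J_0\hat Q_{n+1}-Q_0\hat J_n]$. By \eqref{eq:cons} and stationarity,
\[
0=\E\big[\X(Q_0\hat Q_n)\big]=C_{n-1}-C_n .
\]
So $C_n$ is constant. Averaging over $n$ and using ergodicity, we find
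$C_n=\E J_0\,\E\hat Q_0-\E Q_0\,\E\hat J_0$. On the other hand, by \eqref{eq:JJ},
\[
C_0+C_{-1}=\E\big[(J_0+J_{-1})\hat Q_0-Q_0(\hat J_0+\hat J_{-1})\big]
=\E\iint(x-y)f(x)g(y)\varrho(\di x)\varrho(\di y),
\]
because the terms containing $a_0$ cancel. The two sides of \eqref{eq:TT} thus have the same
moments. Their total variations have exponential moments, so they are equal.

The diagonal part of $\E[\varrho\otimes\varrho]$ is
$\E\sum_{(\lambda,\psi)}\psi_0^4\,\delta_{(\lambda,\lambda)}$, and the first marginal of the
whole measure is $\nu$. This gives \eqref{eq:P2gen}.
\end{proof}

It remains to compute $v$. In the Gaussian case the answer is the known thermal average of
the Toda currents \cite{Spo2}. The following argument covers the three ensembles at once.

\begin{lemma}\label{lem:v}
The ensembles of Table~\ref{tab} are invariant states, and for them the definitions
\eqref{eq:gv} and \eqref{eq:vdef} of $v$ agree.
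\end{lemma}

\begin{proof}
We first show that, for a polynomial $F$ in the entries $a_n,b_n^2$ of $L_+$,
\begin{equation}\label{eq:ibp}
\E[\X F]=\alpha\Cov(a_1,F).
\end{equation}
Suppose that $F$ involves only independent variables of index at most $M$. We integrate by
parts in each of them, obtaining $\E[\X F]=\E[FY]$ for a suitable $Y$. In the Gaussian case,
\[
Y=\sum_{n=1}^M\big[a_n(b_n^2-b_{n-1}^2)+(b_n^2-\alpha)(a_{n+1}-a_n)\big]
=\alpha a_1+(b_M^2-\alpha)a_{M+1}.
\]
In the Laguerre case, \eqref{eq:X} is induced by $\X u_j=u_j(u_{j+1}-u_{j-1})$. Put
$\bar u_j=u_j-\E u_j$ for $j\geq1$, and $\bar u_0=-\alpha$. Since the means have period two,
\[
Y=\sum_{j=1}^M\bar u_j(\bar u_{j+1}-\bar u_{j-1})=\alpha\bar u_1+\bar u_M\bar u_{M+1}.
\]
In the Jacobi case, this flow of the $u_j$ is in turn induced by
$\X p_j=p_j(1-p_j)(p_{j+1}-p_{j-1})$. The parameters of each Beta variable add up to $S$.
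With $\bar p_j=p_j-\E p_j$ and $\bar p_0=-\alpha/S$, we get
\[
Y=S\sum_{j=1}^M\bar p_j(\bar p_{j+1}-\bar p_{j-1})=\alpha\bar p_1+S\bar p_M\bar p_{M+1}.
\]
In each case the last term contains a centred factor independent of everything else. This
proves \eqref{eq:ibp}. If $F$ involves only entries of index at least $3$, it is independent
of $a_1$, and $\X F$ is the same for $L_+$ and $L$. Hence the law of $L$ is an invariant
state.

Now take $F=\sum_{k=1}^nf(L_+)_{kk}$ with $n$ large compared with $\deg f$. By
\eqref{eq:cons}, the left side of \eqref{eq:ibp} is $\frac12\int fv\,\di\nu$. The entry
$a_1$ is itself the first independent variable ($a_1$, $u_1$ or $p_1$). Let $\delta$ be
$\sigma(a_1)$ times the derivative in that variable. By \eqref{eq:stein}, the right side of
\eqref{eq:ibp} is $\alpha\,\E[\delta F]$, and $\delta F=\delta\,\mathrm{Tr}f(T_N)$ for
large $N$. Only three entries vary:
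\[
\delta a_1=\sigma(a_1),\qquad \delta b_1=\tfrac12\sigma'(a_1)b_1,\qquad
\delta a_2=\tfrac12\sigma''b_1^2 .
\]
An eigenpair $(\lambda,\psi)$ of $T_N$ satisfies $b_1\psi_2=(\lambda-a_1)\psi_1$, so
\[
\delta\lambda=\psi_1^2\big[\sigma(a_1)+\sigma'(a_1)(\lambda-a_1)
+\tfrac12\sigma''(\lambda-a_1)^2\big]=\psi_1^2\,\sigma(\lambda).
\]
Therefore $\delta F=(\sigma f')(L_+)_{11}$, and
\begin{equation}\label{eq:vweak}
\int fv\,\nu\,\di x=2\alpha\int\sigma f'\mu\,\di x .
\end{equation}
Thanks to the exponential moments, \eqref{eq:vweak} extends to $f=e^{itx}$. It then holds in
the sense of distributions on $\R$, and this is \eqref{eq:gv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
The off-diagonal density and the return probability follow from Lemmas~\ref{lem:TT} and
\ref{lem:v}. By \eqref{eq:vweak}, the Stieltjes transform of $v\nu$ is
$-2\alpha(\sigma m)'+\alpha\sigma''$, where $m$ is that of $\mu$. Take real parts on $I$,
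and use \eqref{eq:EL} together with $\gamma v=-\sigma'-\sigma\mu'/\mu$:
\[
\Hi(v\nu)=-\Big(\sigma\frac{\mu'}\mu+\sigma V'\Big)'+\alpha\sigma''=(\gamma v)'-1 .
\]
Now \eqref{eq:P2gen} reads
\[
P_2=1-v\,\Hi\nu+\Hi(v\nu)=-v\gamma'+(\gamma v)'=\gamma v',
\]
which completes (iii).

In view of Corollary~\ref{cor:width}, only \eqref{eq:disp} remains. Let $\Pi$ be the
projection onto the sites $n\le0$. By stationarity, the expectation in \eqref{eq:disp}
equals $\E\|[\Pi,e^{-itL}]\|_{HS}^2$. In the eigenbasis $(\lambda_k,\psi^k)$ of $L$ this is
\[
2\iint\big(1-\cos t(x-y)\big)\,\Xi(\di x,\di y),\qquad
\Xi:=\E\sum_{k\ne l}\langle\psi^k,\Pi\psi^l\rangle^2\,\delta_{(\lambda_k,\lambda_l)} .
\]
For fixed $k$, the sum over $l\ne k$ is $X-X^2$ with $X=\|\Pi\psi^k\|^2$. By
\eqref{eq:logit}, the total mass of $\Xi$ is therefore $\alpha$.

Let $A$ be a Lebesgue null set disjoint from the diagonal. By (iii) and stationarity, almost
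surely $\psi^k_n\psi^l_n=0$ for all $n$ whenever $(\lambda_k,\lambda_l)\in A$. So
$\Xi(A)=0$, and $\Xi$ is absolutely continuous. The Riemann--Lebesgue lemma gives
\eqref{eq:disp}.
\end{proof}

\subsection{Higher moments in the Gaussian case}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\varrho_-$ be the spectral measure at $e_{-1}$ of the restriction of $L$ to $n\le-1$.
By the Schur complement formula, $\varrho$ is the measure $\varrho^{a_0}$ of
Lemma~\ref{lem:SW} for $\eta=b_0^2\varrho_++b_{-1}^2\varrho_-$. By Theorem~\ref{thm:known}
and reflection symmetry, $\eta$ is a gamma process with intensity $2\alpha\mu$. It is
independent of $a_0$, whose density we denote by $p$. Since $\varrho$ is pure point,
Lemma~\ref{lem:SW} gives, for $q\ge1$ and almost every $x$,
\begin{equation}\label{eq:rice}
\nu(x)P_q(x)=\E\Big[p\big(x-\Sigma(x)\big)\big(1+D(x)\big)^{1-q}\Big].
\end{equation}
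For $q>1$, write the first factor as a Fourier integral and the second as a Gamma integral:
\[
\nu(x)P_q(x)=\frac1{2\pi\Gamma(q-1)}\int_\R\di s\int_0^\infty\di t\;
t^{q-2}e^{isx-s^2/2-t}\;\E\,e^{-is\Sigma(x)-tD(x)} .
\]
Substitute $s=r_1-r_2$ and $t=r_1r_2$. This maps $(0,\infty)^2$ bijectively onto
$\R\times(0,\infty)$, with Jacobian $r_1+r_2$. Moreover
\[
\frac{s^2}2+t=\frac{r_1^2+r_2^2}2,\qquad
1+\frac{is}{x-y}+\frac t{(x-y)^2}=\Big(1+\frac{ir_1}{x-y}\Big)\Big(1-\frac{ir_2}{x-y}\Big).
\]
Both factors have real part $1$, so their principal logarithms add. By \eqref{eq:Phi},
$\Phi$ is a constant multiple of $\hat f_\alpha$, and hence
\begin{equation}\label{eq:F}
F_x(r)=e^{ixr-r^2/2}\exp\Big(-2\alpha\int\log\Big(1+\frac{ir}{x-y}\Big)\mu(y)\di y\Big).
\end{equation}
Formula \eqref{eq:laplace} now gives
\[
\nu(x)P_q(x)=\frac1{2\pi\Gamma(q-1)}\int_0^\infty\!\!\int_0^\infty
(r_1r_2)^{q-2}(r_1+r_2)\,F_x(r_1)\overline{F_x(r_2)}\,\di r_1\di r_2 .
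\]
This is the first formula in \eqref{eq:Pq}. The second is the same computation for $q=1$,
where $P_1=1$ and only $t=0$ is needed.

Formula \eqref{eq:rice} also holds at site $j$ of $T_N$, with $\Sigma$ and $D$ computed from
the two finite pieces on either side of $j$. Move $j$ to the origin. The left piece
contributes
\[
b_{-1}\phi^{(j)}_{-1}/\phi^{(j)}_0\ \text{ to }\Sigma(x),\qquad
\sum_{k<0}\big(\phi^{(j)}_k/\phi^{(j)}_0\big)^2\ \text{ to }D(x).
\]
For $L$ the same expressions hold with $\phi$, and $\phi_0\ne0$ because $D(x)<\infty$ almost
surely. By Lemma~\ref{lem:sol} and its mirror image, $(\Sigma(x),D(x))$ converges in
probability to its value for $L$ as $j$ and $N-j$ tend to infinity. The integrand in
\eqref{eq:rice} is bounded, so \eqref{eq:finite} follows for compactly supported $f$. The
bound $\E\,T_N^2(j,j)\le1+2\alpha$ removes the restriction on the support.
\end{proof}

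\subsection{Parameters limit}

Large $\alpha$ is the regime of weak disorder. From now on $\nu$ and $P_q$ are the
continuous functions given by \eqref{eq:Pq}.

\begin{corollary}
Consider the Gaussian ensemble, fix $q>1$ and let $\alpha\to\infty$. If $x=\xi\sqrt\alpha$
with fixed $\xi\in(-2,2)$, then
\[
P_q(x)\sim\Gamma(q)\,(4\alpha-x^2)^{1-q}.
\]
If $x=2\sqrt\alpha+\alpha^{-1/6}\xi$ with fixed $\xi\in\R$, then
\[
\alpha^{\frac{2q-1}6}\nu(x)P_q(x)\to
\frac{\re\big[A_\xi(q)\overline{A_\xi(q-1)}\big]}{\pi\,\Gamma(q-1)},\qquad
A_\xi(q):=\int_0^\infty r^{q-1}\,
\frac{\Ai\big(e^{-2\pi i/3}(\xi+ir)\big)^2}{\Ai\big(e^{-2\pi i/3}\xi\big)^2}\,\di r .
\]
\end{corollary}

\begin{proof}
We have $F_x(r)=U(x+ir)^2/U(x)^2$, where $U(z)=e^{z^2/4}\hat f_\alpha(z)$. This is the
parabolic cylinder function that solves $U''=(z^2/4+1/2-\alpha)U$ and decays as
$z\to i\infty$. Its Liouville--Green and Airy asymptotics \cite{Olv} give, in the two cases,
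\[
F_x\Big(\frac r{\sqrt{4\alpha-x^2}}\Big)\to e^{-r},\qquad
F_x(\alpha^{-1/6}r)\to
\frac{\Ai\big(e^{-2\pi i/3}(\xi+ir)\big)^2}{\Ai\big(e^{-2\pi i/3}\xi\big)^2}.
\]
By \eqref{eq:F}, $\log|F_x(r)|$ is nonpositive and concave as a function of $\log r$. Both
limits decay faster than any power of $r$. By concavity, for each $k$ the rescaled functions
are therefore bounded by $C_k(1+r)^{-k}$ for all large $\alpha$. Dominated convergence in
\eqref{eq:Pq} concludes the proof.
\end{proof}

The first limit is the exponential intensity law of weak disorder theory \cite{AP,Mir}. The
second describes how that law changes at the band edge.

\section{An application to the Toda chain}

In Flaschka variables, the Toda chain is the flow of the vector field \eqref{eq:X}. Here
$-a_n$ is the momentum of particle $n$, and $-\log b_n^2$ is the stretch of the bond
$(n,n+1)$. The infinite chain in thermal equilibrium at inverse temperature $\beta$ and
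pressure $\alpha/\beta$ has Lax operator $\beta^{-1/2}L$, with $L$ the Gaussian
$\alpha$-ensemble \cite{Spo1,Maz}.

By \eqref{eq:cons}, the conserved density $Q_n$ has current $-J_n$. In an invariant state
their means are $\int f\di\nu$ and $-\frac12\int fv\,\di\nu$. So
\[
v^{\mathrm{eff}}(x):=-\tfrac12v(x)
\]
is the effective velocity, in sites per unit time, of the quasi-particles with spectral
parameter $x$.

\begin{corollary}\label{cor:toda}
In every invariant state, in the sense of Section~3.2, $v^{\mathrm{eff}}$ is nonincreasing
on a set of full $\nu$-measure, and
\[
2\int_{y\ne x}\frac{|v^{\mathrm{eff}}(x)-v^{\mathrm{eff}}(y)|}{|x-y|}\,\nu(\di y)\le1
\qquad\text{for $\nu$-almost every }x .
\]
Equality holds almost everywhere if and only if the Lax operator almost surely has no
eigenvalue. In thermal equilibrium, for all $\alpha,\beta>0$, the effective velocity is
strictly decreasing, and the mean inverse participation ratio equals
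$-2\gamma_*\,\partial_xv^{\mathrm{eff}}$ almost everywhere, where $\gamma_*$ is the Lyapunov
exponent of the Lax operator.
\end{corollary}

\begin{proof}
The measure $\E[\varrho\otimes\varrho]$ is positive. So \eqref{eq:TT} shows that
$(v(x)-v(y))(x-y)\ge0$ for $\nu\otimes\nu$-almost every $(x,y)$. The support of the law of
$(x,v(x))$ under $\nu$ is then a monotone set, which is the first claim.

The inequality is $P_2\ge0$ in \eqref{eq:P2gen}. Equality almost everywhere means that
$\varrho$ almost surely has no atom. By stationarity this is equivalent to the absence of
eigenvalues.

The identity $P_2=\gamma_*v'$ is unchanged when $L$ is multiplied by a positive constant, so
it holds in thermal equilibrium. There $P_2>0$ almost everywhere because the spectrum is
pure point, and so the monotonicity is strict.
\end{proof}

\appendix
\section{Orthogonal polynomials with an added atom}\label{app}

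We prove Lemma~\ref{lem:atom}. Let $\pi_n$ be the monic orthogonal polynomial of degree
$n-1$ for $\eta$, and $h_n$ its squared norm, so that $\phi_n=\pi_n(x)/\sqrt{h_n}$. Put
\[
\tilde\pi_n(y)=\pi_n(y)-\frac{w\,\pi_n(x)}{c_{n-1}}\sum_{k<n}\frac{\pi_k(x)\pi_k(y)}{h_k}.
\]
Then $\tilde\pi_n(x)=\pi_n(x)/c_{n-1}$. If $\deg R<n-1$, then
$\int\tilde\pi_nR\,\di\eta=-w\tilde\pi_n(x)R(x)$. So the $\tilde\pi_n$ are the monic
orthogonal polynomials for $\eta+w\delta_x$, with squared norms
\[
\tilde h_n=h_n+w\,\pi_n(x)\tilde\pi_n(x)=h_n\,c_n/c_{n-1}.
\]
This gives $\tilde\phi_n$, and also $\tilde b_n$, since $b_n^2=h_{n+1}/h_n$. The coefficient
of $y^{n-1}$ in $\pi_{n+1}$ is $-(a_1+\dots+a_n)$. In $\tilde\pi_{n+1}$ it is smaller by
$wb_n\phi_n\phi_{n+1}/c_n$, which gives $\tilde a_n$.

\end{document}
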